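\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ms}{\mu_{\mathrm{std}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Austerity in the Long Run: What the Sequential Metropolis-Hastings Test Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What distribution does the approximate Metropolis-Hastings chain of Korattikara, Chen and Welling sample when the dataset is large? We identify its limit for random walk proposals on regular log-concave posteriors, as the number $J$ of mini-batches grows. There is a phase transition when the level $\epsilon$ of the sequential test crosses $\epsilon_*\approx0.0956$. Above $\epsilon_*$ the limit is Gaussian, and wider than the posterior by a factor of order $J^{1/4}$. Below $\epsilon_*$ the limit is not Gaussian. For a proposal with the shape of the posterior it has density proportional to $\exp(-c|x|^{1+2\lambda})$, and the factor is $J^{\lambda/(1+2\lambda)}$, where $\lambda(\epsilon)$ is an Ornstein-Uhlenbeck eigenvalue. We also find the order of the data usage, and the sharp rate at which $\epsilon$ must vanish for the posterior to be recovered.
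\end{abstract}

\section{Introduction}

\citet{KCW} proposed to replace the Metropolis-Hastings (MH) decision by a sequential test. The test reads mini-batches of size $m$ from a dataset of size $N$, and stops as soon as a $t$-statistic is significant at level $\epsilon$. We call the result the \emph{austerity chain}. Its stationary distribution $\cS_\epsilon$ differs from the posterior $\cS_0$, and $\epsilon$ is meant to trade this bias against computation. To make that trade one would like to know what $\cS_\epsilon$ is.

The existing theory consists of bounds. \citet{KCW} bound the distance from $\cS_\epsilon$ to $\cS_0$ in terms of the error in one step. This approach was developed further by \citet{BDH14}, \citet{PS}, \citet{AFEB} and \citet{RS}. In the other direction, \citet{JPS} show that a broad class of subsampling chains cannot be both accurate and much cheaper than exact MH. Neither kind of result says what an inaccurate chain samples. Targets are known for some chains with a fixed batch size, where they are close to tempered posteriors \citep{BDH17,LW,WWW}. For the sequential test, \citet{BDH17} observed in a Gaussian example that the samples are correctly centered but somewhat too spread out. We know of no earlier result that identifies the shape or the scale of $\cS_\epsilon$.

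One might expect $\cS_\epsilon$ to be another tempered posterior, and hence asymptotically Gaussian. We show that this is false at the customary levels $\epsilon=0.01$ and $\epsilon=0.05$. The stopping rule makes the acceptance probability respond to a weak signal through a fractional power, and this power reappears in the stationary density. At $\epsilon=0.05$, for example, the limit has density close to $\exp(-c|x|^{1.5})$, on a scale about $(N/m)^{1/6}$ times that of the posterior.

Our analysis builds on classical work on optional stopping. It has long been known that repeating a significance test inflates its error \citep{AMR}. The exponent $\lambda$ is the one that \citet{Breiman} and \citet{Shepp} found for the exit time from a square-root boundary, following \citet{BF}. We compute how such an exit responds to a small drift when the population is finite, and then follow that response through to the equilibrium of the chain.

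Section~\ref{sec:chain} defines the chain and Section~\ref{sec:response} describes a single test. Section~\ref{sec:main} states the limit theorem. We study data usage and the choice of $\epsilon$ in Section~\ref{sec:design} and conclude in Section~\ref{sec:conclusion}. The proofs are in the appendices.

\section{The Austerity Chain}\label{sec:chain}

The target is $\cS_0(\theta)\propto\rho(\theta)\prod_{i=1}^Np(x_i;\theta)$ on $\mathbb{R}^d$, with $d$ fixed. Write $f_i(\theta)=\log p(x_i;\theta)$. We use a random walk proposal on the scale that suits exact MH:
\[
\theta'=\theta+V/\sqrt N,\qquad V\sim\cN(0,\Sigma),
\]
where $\Sigma$ is fixed and positive definite. Let $\mu$ and $\sigma_l^2$ be the mean and variance of the $N$ numbers $l_i=f_i(\theta')-f_i(\theta)$. With $u$ uniform on $[0,1]$, put
\[
\mu_0=\frac1N\log\frac{u\rho(\theta)}{\rho(\theta')},\qquad
\ms=\frac{(\mu-\mu_0)\sqrt{N-1}}{\sigma_l}.
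\]
Exact MH accepts if $\mu>\mu_0$. A nonzero number divided by zero is read as $\pm\infty$.

Let $N=Jm$ with $J\ge2$ an integer. At its $j$th \emph{look}, the sequential test has drawn $n=jm$ of the $l_i$ without replacement. From their sample mean $\bar l_j$ and sample standard deviation $s_j$ it forms
\[
T_j=\frac{\bar l_j-\mu_0}{s_j}\sqrt{\frac{n(N-1)}{N-n}}.
\]
It stops at the first look $\tau<J$ at which $|T_\tau|$ exceeds the upper $\epsilon$-quantile of the Student distribution with $\tau m-1$ degrees of freedom, and accepts if $T_\tau>0$. If there is no such look, then $\tau=J$ and the exact decision is made. We call the resulting Markov chain the \emph{$t$-chain}. This is the algorithm of \citet{KCW}.

Those authors analyze and design the test in a Gaussian model. The model replaces the Student quantile by $G=\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal cdf, and replaces $T_j$ by
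\begin{equation}\label{eq:z}
z_j=\frac{W(t_j)}{\sqrt{t_j}}+h\sqrt{t_j},\qquad t_j=\frac{jJ}{J-j},\qquad h=\frac{\ms}{\sqrt J}.
\end{equation}
Here $W$ is a standard Brownian motion, so that $(z_j)$ is the Gaussian random walk of their Proposition~2. We call the chain that makes its decisions in this way the \emph{$z$-chain}. Our results for the $z$-chain allow any $m$, including a fixed one. Our results for the $t$-chain require $m$ to grow, and make no Gaussian assumption.

We regard the data as a given sequence. Let $F_N=-\frac1N(\log\rho+\sum_if_i)$.

\begin{assumption}\label{ass:smooth}
The functions $f_i$ and $\log\rho$ are $C^2$. There is a constant $K\ge1$ such that their Hessians have norm at most $K/2$ and $|\nabla f_i-\nabla f_j|\le K$ everywhere.
\end{assumption}

\begin{assumption}\label{ass:regular}
$F_N$ is convex and has a minimizer $\hat\theta_N$. Whenever $\theta_N-\hat\theta_N\to0$, both $\nabla^2F_N(\theta_N)$ and the empirical covariance matrix of the scores $\nabla f_i(\theta_N)$ converge to $I$.
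\end{assumption}

These assumptions are in force throughout. The matrix $I$ reflects a choice of coordinates in which the Fisher information is the identity. In those coordinates the assumptions hold almost surely for well-specified logistic regression with a Gaussian prior and bounded, nondegenerate covariates. They imply the Bernstein-von Mises property: under $\cS_0$, the vector $\sqrt N(\theta-\hat\theta_N)$ converges in distribution to $\cN(0,I)$.

\section{Early Stopping and the Response of the Test}\label{sec:response}

Write $P_h$ for the law of \eqref{eq:z}, and define the \emph{response} of the test by
\[
D_J(h)=P_h(\text{accept})-P_h(\text{reject}).
\]
It is odd by symmetry. It is nondecreasing, because raising every $z_j$ cannot turn an acceptance into a rejection. The exact test has response $\sgn(h)$.

Let $\lambda=\lambda(\epsilon)$ be the smallest eigenvalue of the problem
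\begin{equation}\label{eq:eigen}
\tfrac12\big(\psi''(z)-z\psi'(z)\big)=-\lambda\psi(z),\qquad\psi(-G)=\psi(G)=0.
\end{equation}
It increases from $0$ to $\infty$ as $\epsilon$ goes from $0$ to $1/2$. Two values matter to us. The solution $e^{z^2/2}-z\int_0^ze^{v^2/2}dv$ has its first positive zero at $1.3069\ldots$, and the solution $1-z^2$ has its first positive zero at $1$. They give, respectively,
\[
\lambda=\tfrac12\ \text{ at }\ \epsilon_*\approx0.0956,\qquad
\lambda=1\ \text{ at }\ \epsilon_{**}=1-\Phi(1)\approx0.1587.
\]

\begin{proposition}\label{prop:response}
Fix $\epsilon\in(0,1/2)$. There is a constant $\kappa=\kappa(\epsilon)\in(0,\infty)$ such that $D_J(h)\sim\kappa\,g(h)$ whenever $h\to0^+$ and $Jh^2\to\infty$, where
\[
g(h)=\begin{cases}h^{2\lambda},&\epsilon<\epsilon_*,\\ h\log(1/h),&\epsilon=\epsilon_*,\\ h,&\epsilon>\epsilon_*.\end{cases}
\]
\end{proposition}

The proof and formulas for $\kappa$ are in Appendix~\ref{app:stop}. The idea is as follows. A test that stops after a few looks is almost a fair coin, with a bias of order $h$. A test that lasts for about $h^{-2}$ looks can detect the sign of $h$, but it lasts that long only with probability of order $h^{2\lambda}$. For $\lambda<1/2$ these rare long tests supply almost all of the response.

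\section{The Stationary Distribution for Large Datasets}\label{sec:main}

At $R$ posterior standard deviations from the mode, a typical proposal has $|\ms|$ of order $R$. The chain then feels a restoring drift of order $D_J(R/\sqrt J)$, which balances diffusion when it is of order $1/R$. This motivates the definitions $\alpha=\min(2\lambda,1)$ and
\begin{equation}\label{eq:R}
R=\begin{cases}
(J^{\lambda}/\kappa)^{1/(1+2\lambda)},&\epsilon<\epsilon_*,\\
2J^{1/4}/\sqrt{\kappa\log J},&\epsilon=\epsilon_*,\\
J^{1/4}/\sqrt\kappa,&\epsilon>\epsilon_*.
\end{cases}
\end{equation}
In each case $\kappa R\,g(R/\sqrt J)\to1$. Define also
\[
U(x)=\frac1{1+\alpha}\,\E\,\frac{|V\cdot x|^{1+\alpha}}{|V|^{\alpha}}.
\]

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$ and let $J\to\infty$. Consider the $z$-chain with any $m$, or the $t$-chain with
\begin{equation}\label{eq:m}
R^2(\log N)^{16}/m\to0.
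\end{equation}
For large $N$ the chain has a unique stationary distribution $\cS_\epsilon$. Under $\cS_\epsilon$, the vector $\sqrt N(\theta-\hat\theta_N)/R$ converges in distribution to the unique stationary law $\nu$ of the diffusion
\begin{equation}\label{eq:sde}
dX_t=-\nabla U(X_t)\,dt+\Sigma^{1/2}dB_t.
\end{equation}
The law $\nu$ is Gaussian if and only if $\epsilon\ge\epsilon_*$. If $\Sigma=s^2I$, then
\begin{equation}\label{eq:density}
\nu(dx)\propto\exp\Big(-\frac{2c_{d,\alpha}}{(1+\alpha)s}\,|x|^{1+\alpha}\Big)dx,
\end{equation}
where $c_{d,\alpha}=\E[|\xi_1|^{1+\alpha}|\xi|^{-\alpha}]$ for $\xi\sim\cN(0,I)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $m\asymp N^\gamma$ with $\gamma<1$, condition \eqref{eq:m} holds for $\gamma>\alpha/(1+2\alpha)$. Thus $\gamma>1/3$ suffices at every level, and $\gamma>0.1$ suffices at $\epsilon=0.01$.

Since $R\to\infty$ and $\nu$ has a density, the total variation distance between $\cS_\epsilon$ and $\cS_0$ tends to $1$ for every fixed $\epsilon$, however small. For the $z$-chain with fixed $m$, the contraction rate $N^{-1/2}$ of the posterior becomes $N^{-1/(2+4\lambda)}$ below $\epsilon_*$ and $N^{-1/4}$ above it. A stricter test gives a smaller scale but a heavier-tailed shape: the exponent in \eqref{eq:density} tends to $1$ as $\epsilon\to0$. In particular, no affine correction of the samples recovers the posterior when $\epsilon<\epsilon_*$.

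\section{Data Usage and Test Design}\label{sec:design}

\subsection{Data Usage at a Fixed Level}

The cost of a step depends on where the chain is, so it has to be averaged over $\cS_\epsilon$. We do this in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Fix $\epsilon\in(0,1/2)$ and $d\ge2$, and let $J\to\infty$. In stationarity, the expected number of mini-batches read in one step of the $z$-chain satisfies
\[
\E\tau\asymp\begin{cases}
J^{(1-2\lambda^2)/(1+2\lambda)},&\epsilon<\epsilon_*,\\
J^{1/4}(\log J)^{3/2},&\epsilon=\epsilon_*,\\
J^{(1-\lambda)/2},&\epsilon_*<\epsilon<\epsilon_{**},\\
\log J,&\epsilon=\epsilon_{**},\\
1,&\epsilon>\epsilon_{**}.
\end{cases}
\]
\end{theorem}

So the transitions for accuracy and for cost occur at different levels. Lowering $\epsilon$ within $(\epsilon_*,\epsilon_{**})$ multiplies the cost by a power of $J$, yet it leaves the limiting shape unchanged and affects the scale only by a constant. Table~\ref{tab:values} gives some values. The scale grows slowly when $\epsilon$ is small, so our results do not conflict with the finite-time gains reported by \citet{KCW}.

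\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$\epsilon$&$\lambda$&shape exponent $1+\alpha$&order of $R$&order of $\E\tau$\\
\hline
0.01&0.06&1.12&$J^{0.05}$&$J^{0.88}$\\
0.05&0.25&1.50&$J^{0.17}$&$J^{0.58}$\\
0.10&0.53&2&$J^{1/4}$&$J^{0.24}$\\
0.20&1.50&2&$J^{1/4}$&$1$\\
\hline
\end{tabular}
\caption{Rounded exponents, computed from the power series solution of \eqref{eq:eigen}.}
\label{tab:values}
\end{table}

\subsection{How Fast Must the Level Decrease?}

To recover the posterior, $\epsilon$ must depend on the number of looks. Appendix~\ref{app:level} finds the threshold and the behavior of the chain there.

\begin{theorem}\label{thm:level}
Let $J\to\infty$ and $1/N\le\epsilon=\epsilon_N\le\epsilon_0<1/2$, and suppose that
\[
2\epsilon\log(1/\epsilon)\log J\to k\in[0,\infty].
\]
Put $\bar\pi=e^{-k}$. Consider the $z$-chain, or the $t$-chain with $(\log N)^{16}/m\to0$.
\begin{enumerate}
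\item If $k<\infty$, there is a unique stationary distribution for large $N$. Under it, $\E\tau/J\to\bar\pi$ and $\sqrt N(\theta-\hat\theta_N)$ converges in distribution. The limit is the stationary law of the following chain: propose an increment $V$; with probability $\bar\pi$ apply the exact MH rule for $\cN(0,I)$, and otherwise decide by a fair coin. This law equals $\cN(0,I)$ if and only if $k=0$.
\item If $k=\infty$, no subsequence of stationary laws of $\sqrt N(\theta-\hat\theta_N)$ is tight.
\end{enumerate}
\end{theorem}

Passing to subsequences, we see that the Bernstein-von Mises property holds exactly when $\epsilon=o(1/(\log J\log\log J))$. At the threshold, the limiting fraction of data saved equals the fraction of decisions made by a coin toss.

\citet{SPCC} state a linear lower bound on the data usage of the test in a Gaussian example. Theorems~\ref{thm:cost} and~\ref{thm:level} show that, for the $z$-chain, a bound of this kind requires the level to shrink with $J$. At a fixed level the usage is sublinear.

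\section{Conclusions and Future Work}\label{sec:conclusion}

A single eigenvalue determines the exponents for the shape, the scale and the cost of the austerity chain. At strict levels the chain is held near the mode by rare long tests, and its limit is not Gaussian even though the posterior's limit is.

We have not treated the $t$-chain with fixed $m$, where we expect skewness of the scores to move the center as well. We have also kept the bound $G$ constant across looks. The varying bounds that \citet{KCW} mention in their appendix have a different response, and it would be useful to know which of them gives the smallest stationary error for a given data usage. Gradient-based proposals and growing dimension also remain open.

\appendix

\section{Distribution of the Stopping Time}\label{app:stop}

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $N$, $m$ or $J$, and may change from line to line. Put $n_0=\lfloor J/2\rfloor$. For $1\le j\le n_0$ we have $j\le t_j\le2j$, and for $2\le j\le n_0$,
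\begin{equation}\label{eq:grid}
1-\frac{t_{j-1}}{t_j}=\frac{J}{j(J-j+1)}\le\frac2j,\qquad\log\frac{t_j}{t_{j-1}}\le\frac Cj.
\end{equation}
The process $Z(s)=e^{-s/2}W(e^s)$ is a stationary Ornstein-Uhlenbeck process whose generator is the operator in \eqref{eq:eigen}, and $z_j=Z(\log t_j)+h\sqrt{t_j}$. The reflection principle bounds its oscillation over any interval of length $\delta\le2$:
\begin{equation}\label{eq:osc}
P(\sup Z-\inf Z>x)\le Ce^{-cx^2/\delta}.
\end{equation}
We also use Nazarov's inequality \citep[Theorem~1]{CCK}. If $Y\in\mathbb{R}^n$ is centered Gaussian with unit variances, then $P(Y\le y+\delta)-P(Y\le y)\le\delta(\sqrt{2\log n}+2)$ for all $y\in\mathbb{R}^n$ and $\delta>0$. Hence, for any $h$, any set $A$ of $n$ looks and any interval $\mathcal I$ of length $\delta$,
\begin{equation}\label{eq:naz}
P_h\Big(\max_{j\in A}|z_j|\in\mathcal I\Big)\le\delta\big(\sqrt{2\log2n}+2\big).
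\end{equation}

In the rest of this appendix $\epsilon$ is fixed. For equally spaced times the next lemma is due to \citet{Breiman}. We need it uniformly over the grids $(t_j)$, and we follow his idea of comparing with $Z$.

\begin{lemma}\label{lem:survival}
For $1\le n\le n_0$ we have $cn^{-\lambda}\le P_0(\tau>n)\le Cn^{-\lambda}$. There is a constant $\beta=\beta(\epsilon)>0$ such that $t_n^\lambda P_0(\tau>n)\to\beta$ as $n\to\infty$, uniformly in $J\ge2n$.
\end{lemma}

\begin{proof}
Work in $L^2([-G,G])$ with the standard Gaussian weight. For $a\le b\le n_0$ define
\[
Q_{a,b}\phi(z)=(t_b/t_a)^\lambda\,\E_0\big[\phi(z_b);\ |z_j|\le G\text{ for }a\le j\le b\ \big|\ z_a=z\big].
\]
Define $P_{a,b}$ in the same way, but require $|Z|\le G$ on all of $[\log t_a,\log t_b]$. Both families compose by the Markov property. Let $\psi$ be the positive unit eigenfunction of \eqref{eq:eigen}. By Sturm-Liouville theory, $P_{a,b}$ is positive semidefinite, has norm $1$ and fixes $\psi$. As $t_b/t_a\to\infty$ it converges in norm to the projection on $\psi$.

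First let $2a\le b\le4a$, so that $2\le t_b/t_a\le8$. Let $B$ be the event that the discrete constraint holds and the continuous one fails. On $B$, either $Z$ oscillates by more than $a^{-1/3}$ between two consecutive looks, or $\max_{a\le j\le b}|z_j|$ is within $a^{-1/3}$ of $G$. So \eqref{eq:grid}--\eqref{eq:naz} give $P_0(B)\le Ca^{-1/4}$. The correlation of $z_a$ and $z_b$ is at most $2^{-1/2}$, so on $[-G,G]^2$ their joint density is at most $C$ times the product of the marginals. By Cauchy-Schwarz,
\[
|\langle\phi_1,(Q_{a,b}-P_{a,b})\phi_2\rangle|\le8^\lambda\,\E_0\big[|\phi_1(z_a)\phi_2(z_b)|;B\big]\le Ca^{-1/8}\|\phi_1\|\,\|\phi_2\|.
\]
For any $n$ with $2a\le n\le n_0$, split $[a,n]$ at $2a,4a,\dots$ so that the last ratio lies in $[2,4)$. Expanding the product gives
\begin{equation}\label{eq:perturb}
\|Q_{a,n}-P_{a,n}\|\le\prod_{i\ge0}\big(1+C(2^ia)^{-1/8}\big)-1\le Ca^{-1/8}.
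\end{equation}
In particular $\|Q_{1,n}\|\le C$. Now $(t_n/t_1)^\lambda P_0(\tau>n)=\langle1,Q_{1,n}1\rangle$. This is at most $C$ and at least $\langle1,P_{1,n}1\rangle\ge\langle1,\psi\rangle^2$, which proves the first claim.

Fix $a$ and let $n\to\infty$ with $J\ge2n$. The law of $(z_1,\dots,z_a)$ converges in total variation, since $t_j\to j$, and $P_{a,n}1\to\langle1,\psi\rangle\psi$. So $\langle1,Q_{1,a}P_{a,n}1\rangle$ tends to a limit $\beta_a$ that does not depend on how $J$ grows. By \eqref{eq:perturb}, every limit point of $\langle1,Q_{1,n}1\rangle$ is within $Ca^{-1/8}$ of $\beta_a$. As $a$ is arbitrary, there is only one limit point. Since $t_1\to1$, the second claim follows.
\end{proof}

The likelihood ratio of $P_h$ to $P_0$ for the first $n$ looks is $\exp(h\sqrt{t_n}z_n-h^2t_n/2)$. By the symmetry of $P_0$,
\[
P_h(\tau>n)=e^{-h^2t_n/2}\,\E_0\big[\cosh(h\sqrt{t_n}z_n);\tau>n\big].
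\]
Since $|z_n|\le G$ on this event, Lemma~\ref{lem:survival} gives, for all $h$ and $1\le n\le n_0$,
\begin{equation}\label{eq:tail}
cn^{-\lambda}e^{-h^2n}\le P_h(\tau>n)\le Cn^{-\lambda}e^{-h^2n/4}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
Let $\Psi(v,z)=\sinh(vz)e^{-v^2/2}$. The same change of measure, together with \eqref{eq:tail} at $n_0$, gives
\begin{equation}\label{eq:D}
D_J(h)=\E_0\big[\Psi(h\sqrt{t_\tau},|z_\tau|);\tau\le n_0\big]+O(J^{-\lambda}).
\end{equation}
The error is $o(g(h))$ in all three cases, because $Jh^2\to\infty$.

\emph{Overshoot.} For $\delta>0$, $0<h\le1$ and $j\le n_0$ we claim that
\begin{equation}\label{eq:over}
\E_0\big[\Psi(h\sqrt{t_j},|z_j|);\ \tau=j,\ |z_j|>G+\delta\big]\le C_\delta\,h\,e^{-c_\delta j}.
\end{equation}
For $j<16$ this follows from $\Psi\le h|W(t_j)|e^{|W(t_j)|}$. Let $j\ge16$. On $\{\tau=j\}$, \eqref{eq:grid} gives $|z_j|\le G+\sqrt{2/j}\,|\xi|$, where $\xi$ is the standardized $j$th increment of $W$. Since $\Psi(v,z)\le vze^{z^2/2}$, the left side of \eqref{eq:over} is at most
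\[
Ch\sqrt j\;\E\big[(G+|\xi|)e^{\xi^2/8};\ |\xi|>\delta\sqrt{j/2}\big].
\]
This proves the claim.

\emph{The case $\lambda>1/2$.} Let $\tau_\infty$ be the first integer $j\ge1$ with $|W(j)|>G\sqrt j$, and fix $a$. By dominated convergence, the part of \eqref{eq:D} with $\tau\le a$, divided by $h$, tends to $\E[|W(\tau_\infty)|;\tau_\infty\le a]$. By \eqref{eq:over} with $\delta=1$ and Lemma~\ref{lem:survival}, the remaining part is at most
\[
Ch\,\E_0[\sqrt\tau;a<\tau\le n_0]+Che^{-ca}\le Cha^{1/2-\lambda}.
\]
Letting $a\to\infty$ gives $D_J(h)/h\to\kappa=\E|W(\tau_\infty)|\in(0,\infty)$.

\emph{The case $\lambda\le1/2$.} Now $h=o(g(h))$. Put $Y=\sqrt{t_{\min(\tau,n_0)}}$ and
\[
A(z)=\E_0\Psi(hY,z)=\int_0^\infty\partial_v\Psi(v,z)\,P_0(Y>v/h)\,dv.
\]
The function $\Psi$ is increasing in $z$ and bounded in $v$. So \eqref{eq:D} and \eqref{eq:over} give, for each $\delta>0$,
\begin{equation}\label{eq:sandwich}
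A(G)-o(g(h))\le D_J(h)\le A(G+\delta)+o(g(h)).
\end{equation}
By Lemma~\ref{lem:survival}, $x^{2\lambda}P_0(Y>x)$ is bounded for $x>0$, and it tends to $\beta$ when $x\to\infty$ with $x^2/J\to0$.

If $\lambda<1/2$, dominated convergence gives $h^{-2\lambda}A(z)\to\beta\int_0^\infty v^{-2\lambda}\partial_v\Psi(v,z)\,dv$. Integrate by parts and let $\delta\to0$ in \eqref{eq:sandwich}. This proves the result with
\[
\kappa=2\lambda\beta\int_0^\infty\sinh(Gv)\,e^{-v^2/2}\,v^{-1-2\lambda}\,dv.
\]
If $\lambda=1/2$, fix a large $M$. The integral outside $[Mh,1/M]$ is $O_M(h)$. Inside this interval, $\partial_v\Psi(v,z)$ is uniformly close to $z$ and $(v/h)P_0(Y>v/h)$ is uniformly close to $\beta$, with errors that vanish as $h\to0$ and then $M\to\infty$. Hence $A(z)\sim\beta zh\log(1/h)$, and the result holds with $\kappa=\beta G$.
\end{proof}

\section{Error of the Gaussian Model in One Step}\label{app:coupling}

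The next lemma compares the two sequential tests over all their looks. It uses a conditional quantile coupling, a device we take from \citet{KMT}. We need the following result of \citet[Theorem~1.1]{HRW}. Let $X$ be the centered sum of $n$ draws without replacement from $N'>n$ numbers. Suppose these numbers have variance $v^2>0$ and lie within $bv$ of their mean, and let $\omega^2=n(1-n/N')$. Then, for an absolute constant $A$,
\begin{equation}\label{eq:hrw}
\left|\log\frac{P(X\ge xv\omega)}{1-\Phi(x)}\right|\le\frac{A(1+x)^3b}{\omega},\qquad0\le x\le\frac{\omega}{Ab}.
\end{equation}

\begin{lemma}\label{lem:coupling}
Suppose that $\sigma_l>0$, $\max_i|l_i-\mu|\le B\sigma_l$ and $1/N\le\epsilon\le\epsilon_0<1/2$. Write $\ell=\log N$. For every $\mu_0\neq\mu$, the $t$-test and the $z$-test can be coupled so that, with probability at least $1-C\ell^8/\sqrt m$, they make the same decision and their values of $\log\tau$ differ by at most $\ell^{-2}$. The constant $C$ depends only on $B$ and $\epsilon_0$.
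\end{lemma}

\begin{proof}
We may assume that $N$ is large and $\ell^8\le\sqrt m$. Call an event \emph{negligible} if its probability is at most $Ce^{-c\ell^2}$. A union of $O(N)$ such events is negligible.

\emph{Step 1: a martingale representation.} Put $a_i=(l_i-\mu)/\sigma_l$. Let $S_j$ be the sum of the $a_i$ in the first $j$ batches, and let $v_j^2$ be the variance of those not drawn before batch $j$. The inequality of \citet{Hoeffding} holds for sampling without replacement. Apply it to $a_i$ and $a_i^2$, on both the drawn and the undrawn sets. Outside a negligible event, for all $j<J$,
\begin{equation}\label{eq:variances}
v_j=1+O(\ell/\sqrt m),\qquad s_j/\sigma_l=1+O(\ell/\sqrt m).
\end{equation}
The conditionally centered sum of batch $j$ is $X_j=S_j-S_{j-1}+S_{j-1}/(J-j+1)$. For $i\le j<J$ put
\[
\omega_j^2=\frac{m(J-j)}{J-j+1}\ge\frac m2,\qquad w_{ij}=\sqrt{\frac{t_i-t_{i-1}}{t_j}},
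\]
with $t_0=0$, so that $\sum_{i\le j}w_{ij}^2=1$. We have $S_j/(J-j)=\sum_{i\le j}X_i/(J-i)$ and $t_i-t_{i-1}=J^2/((J-i)(J-i+1))$. Substituting in the definition of $T_j$ gives
\begin{equation}\label{eq:rep}
\frac{s_j}{\sigma_l}T_j=\sqrt{1-\frac1N}\,\sum_{i\le j}w_{ij}\frac{X_i}{\omega_i}+h\sqrt{t_j}.
\end{equation}

\emph{Step 2: coupling the statistics.} Let $\Gamma_j$ be the conditional cdf of $X_j$ given the past. Choose $\Phi(\xi_j)$ uniformly from $[\Gamma_j(X_j-),\Gamma_j(X_j)]$. Then $\xi_j$ is standard normal and independent of the past. Hence $z_j=\sum_{i\le j}w_{ij}\xi_i+h\sqrt{t_j}$ has the law \eqref{eq:z}.

When $v_j\ge1/2$, apply \eqref{eq:hrw} to $X_j$ and $-X_j$. The normal hazard rate is bounded below on $[-1,\infty)$, so with $\delta_0=C\ell^3/\sqrt m$ we obtain
\[
\Phi(x-\delta_0)<\Gamma_j(xv_j\omega_j)<\Phi(x+\delta_0),\qquad|x|\le\ell+1.
\]
It follows that $|X_j/(v_j\omega_j)-\xi_j|\le\delta_0$ if $|\xi_j|\le\ell$. By \eqref{eq:variances}, the martingale differences $\chi_j=X_j/\omega_j-\xi_j$ therefore satisfy $|\chi_j|\le C\delta_0$ outside a negligible event. Also $\E\chi_j^2\le C$.

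Let $\chi_j'$ be $\chi_j1\{|\chi_j|\le C\delta_0\}$ minus its conditional mean. Cauchy-Schwarz gives $\E|\chi_j-\chi_j'|\le Ce^{-c\ell^2}$, so $\sum_j|\chi_j-\chi_j'|\le1/N$ outside a negligible event. Azuma's inequality gives $\max_j|\sum_{i\le j}w_{ij}\chi_i'|\le\delta_0\ell$ outside another. We may also assume that $|\sum_{i\le j}w_{ij}\xi_i|\le\ell$ for all $j$. Then \eqref{eq:rep} shows that $s_jT_j/\sigma_l=z_j+O(\ell^4/\sqrt m)$ for all $j<J$.

A Student variable with at least $m-1$ degrees of freedom is a standard normal divided by a factor that equals $1+O(\ell/\sqrt m)$ outside a negligible event. Since $\epsilon\ge1/N$ and $G\le\sqrt{2\ell}$, its upper $\epsilon$-quantile is $G+O(\ell^2/\sqrt m)$. Put $\delta=C\ell^4/\sqrt m$. Outside a negligible event, then, $T_j$ is significant whenever $|z_j|>G+\delta$. It is significant only if $|z_j|\ge G-\delta$, and in that case it has the sign of $z_j$.

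\emph{Step 3: coupling the decisions.} The times $\log t_j$ lie in an interval of length at most $2\ell$. Cut it into $O(\ell^3)$ blocks of length $\ell^{-2}$, and let $G_0=\Phi^{-1}(1-\epsilon_0)\le G$. By \eqref{eq:osc}, outside a negligible event $Z$ oscillates by at most $G_0/4$ on every block, and $|Z|\le\ell$ at every look.

Suppose that $z_j$ takes both signs in a block. At one of its looks we must have $|h|\sqrt{t_j}\le\ell$, so the drift term varies by at most $2/\ell$ over the block. Then $|z_j|\le G_0/4+2/\ell<G-\delta$ throughout the block, and neither test stops there.

By \eqref{eq:naz}, the probability that some block has $\max|z_j|\in[G-\delta,G+\delta]$ is at most $C\ell^{7/2}\delta\le C\ell^8/\sqrt m$. Otherwise, both tests stop in the first block with $\max|z_j|>G+\delta$, and they agree because $z_j$ has one sign there. If there is no such block, both reach $\tau=J$ and decide exactly. Finally, $|\log(i/j)|\le|\log(t_i/t_j)|\le\ell^{-2}$ for looks $i,j$ in the same block.
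\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Local Coordinates and a Drift Condition}

Use the coordinate $y=\sqrt N(\theta-\hat\theta_N)$, in which the proposal is $y+V$. Define
\begin{gather*}
L(y)=N\big(F_N(\theta)-F_N(\hat\theta_N)\big),\qquad q=|\nabla L(y)|,\qquad\zeta=-\log u,\\
\Lambda=N(\mu-\mu_0)=\zeta-L(y+V)+L(y),\qquad\sigma=N\sigma_l/\sqrt{N-1}.
\end{gather*}
Then $\ms=\Lambda/\sigma$. Assumption~\ref{ass:smooth} gives $|l_i-\mu|\le K|V|/\sqrt N$ and
\begin{equation}\label{eq:global}
|\Lambda-\zeta+V\cdot\nabla L(y)|\le\tfrac K2|V|^2,\qquad q\le K|y|,\qquad\sigma\le2K|V|.
\end{equation}
It also gives $\sqrt N\,l_i=V\cdot\nabla f_i(\theta)+O(|V|^2/\sqrt N)$. By Assumption~\ref{ass:regular}, for large $N$ the Hessian of $F_N$ and the score covariance are at least $\frac34I$ on a ball of fixed radius around $\hat\theta_N$. Using convexity outside that ball, we find $r>0$ such that, for large $N$,
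\begin{equation}\label{eq:local}
q\ge\tfrac12\min(|y|,r\sqrt N)\ \text{ for all }y,\qquad
\sigma\ge\tfrac12|V|\ \text{ if }|y|,|V|\le r\sqrt N.
\end{equation}
Moreover, if $y=Rx_N$ with $x_N\to x$ and $1\le R=o(\sqrt N)$, then for each $V$
\begin{equation}\label{eq:limits}
\nabla L(y)/R\to x,\qquad\sigma\to|V|.
\end{equation}

Write the acceptance probability given $(y,V,\zeta)$ as $(1+D)/2$. The kernel $\cT$ of either chain satisfies
\begin{equation}\label{eq:kernel}
\cT\phi(y)-\phi(y)=\tfrac12\E\big[(\phi(y+V)-\phi(y))(1+D)\big].
\end{equation}
For the $z$-chain, $D=D_J(h)$ with $h=\Lambda/(\sigma\sqrt J)$. For the $t$-chain, Lemma~\ref{lem:coupling} applies with $B=4K$ when $|y|,|V|\le r\sqrt N$. Under \eqref{eq:m} it gives
\begin{equation}\label{eq:transfer}
D=D_J(h)+o(1/R)\quad\text{uniformly for }|y|,|V|\le r\sqrt N.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $1/N\le\epsilon_N\le\epsilon_0<1/2$. Let $R$ be any sequence with $1\le R=o(\sqrt N)$ and $\liminf R\,D_J(R/\sqrt J)>0$. For the $t$-chain, assume also \eqref{eq:m}. Then for large $N$ there is a unique stationary distribution. Under it $\E q\le CR$, and $y/R$ is tight.
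\end{lemma}

\begin{proof}
We show that for large $N$ and all $y$,
\begin{equation}\label{eq:drift}
\cT L(y)-L(y)\le C-cq/R.
\end{equation}
By \eqref{eq:global} and \eqref{eq:kernel}, the left side is at most $C-\frac12\E[\Lambda D]$.

For the $z$-chain, $\Lambda D\ge0$. Suppose that $q\ge8KR$. The event $\{|V|\le1,\ V\cdot\nabla L\le-q/2\}$ has probability at least $c$. On it, $\Lambda\ge q/4$ and $h\ge R/\sqrt J$, so $D\ge c/R$. Hence $\E[\Lambda D]\ge cq/R$. For $q<8KR$, \eqref{eq:drift} holds after increasing $C$.

For the $t$-chain with $|y|\le r\sqrt N$, \eqref{eq:transfer} and the Gaussian tail of $V$ show that $\E[\Lambda D]$ differs from its value for the $z$-chain by $o((1+q)/R)$. So \eqref{eq:drift} still holds. Now let $|y|>r\sqrt N$, so that $q\ge r\sqrt N/2$. A wrong decision requires some $\bar l_j$ to fall on the wrong side of $\mu_0$. By Hoeffding's inequality, its conditional probability $P_{\rm err}$ satisfies
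\[
P_{\rm err}\le\sum_{j\ge1}\exp\Big(-\frac{j\Lambda^2}{2JK^2|V|^2}\Big)\le\frac{2JK^2|V|^2}{\Lambda^2}.
\]
Thus $\Lambda D=|\Lambda|(1-2P_{\rm err})\ge|\Lambda|(1-2\sqrt{P_{\rm err}})\ge|\Lambda|-C|V|\sqrt J$. Since $m\to\infty$, we have $\sqrt J=o(q)$, and so $\E[\Lambda D]\ge cq$. This proves \eqref{eq:drift}.

If $y$ and $y+V$ lie in a given compact set and $\zeta$ is large enough, then $\mu_0<\min_il_i$, and either chain accepts with probability at least $1/2$. So the chains are Lebesgue-irreducible and compact sets are small. By \eqref{eq:local}, the right side of \eqref{eq:drift} is at most $-1$ outside a compact set when $N$ is large. Foster's criterion now gives a unique stationary distribution, and the comparison theorem gives $c\,\E q/R\le C$ \citep[Theorems~11.3.4 and~14.3.7]{MT}. Tightness follows from \eqref{eq:local} and Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

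We pass to the limit in the generator, as is usual in scaling analyses of MH \citep{RGG}. Let $R$ be given by \eqref{eq:R}. Put $h_0=R/\sqrt J$ and $d_J(w)=R\,D_J(h_0w)$. Proposition~\ref{prop:response} gives
\begin{equation}\label{eq:dlimit}
d_J(w)\to\sgn(w)|w|^\alpha.
\end{equation}
The convergence is locally uniform, because $d_J$ is monotone and the limit is continuous. In particular Lemma~\ref{lem:drift} applies.

We also have $|d_J(w)|\le C(1+|w|)$ for all $w$. If not, along a subsequence there are $w_J\ge1$ with $d_J(w_J)/w_J\to\infty$. Since $d_J\le R$, this forces $w_J=o(R)$, and so $h_0w_J=o(R^2/\sqrt J)=o(1)$. Proposition~\ref{prop:response} then gives $d_J(w_J)\sim g(h_0w_J)/g(h_0)\le w_J$, a contradiction. Since $R\,D_J(h)=d_J(\Lambda/(\sigma R))$, it follows from \eqref{eq:local} that
\begin{equation}\label{eq:dom}
R\,|V|\,|D_J(h)|\le C\big(|V|+|\Lambda|/R\big)\quad\text{if }|y|,|V|\le r\sqrt N.
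\end{equation}

For $\phi\in C_c^\infty(\mathbb{R}^d)$ and $y=Rx$, define
\[
\cG_N\phi(x)=R^2\,\E\big[(\phi(x+V/R)-\phi(x))(1+D)\big].
\]
By \eqref{eq:kernel}, this function has mean zero in stationarity. A Taylor expansion gives
\[
\cG_N\phi(x)=\tfrac12\tr(\Sigma\nabla^2\phi(x))+\nabla\phi(x)\cdot\E[RDV]+O\big(\E[|V|^2|D|]+1/R\big).
\]
Evaluate it at points $x_N\to x$. The event $|V|>r\sqrt N$ contributes $o(1)$, and off this event \eqref{eq:transfer} lets us replace $D$ by $D_J(h)$. By \eqref{eq:global} and \eqref{eq:limits}, $\Lambda/(\sigma R)\to-V\cdot x/|V|$. The right side of \eqref{eq:dom} is at most $C(1+\zeta+|V|^2)$. So $\E[|V|^2|D|]\to0$, and by \eqref{eq:dlimit} and dominated convergence,
\[
\E[RDV]\to-\E\Big[V\sgn(V\cdot x)\frac{|V\cdot x|^\alpha}{|V|^\alpha}\Big]=-\nabla U(x).
\]
Hence $\cG_N\phi$ converges locally uniformly to $\cG\phi=\frac12\tr(\Sigma\nabla^2\phi)-\nabla U\cdot\nabla\phi$. At distance more than $1$ from the support of $\phi$ we have $|\cG_N\phi|\le CR^2P(|V|>R)\to0$, so the convergence is uniform. Every weak limit point $\nu$ of the stationary laws of $y/R$ therefore satisfies
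\begin{equation}\label{eq:inv}
\int\cG\phi\,d\nu=0\quad\text{for all }\phi\in C_c^\infty(\mathbb{R}^d).
\end{equation}

The drift $\nabla U$ is continuous and $|\nabla U(x)|\le C|x|^\alpha$. By Girsanov's theorem, \eqref{eq:sde} has a unique weak solution and its transition laws are equivalent to Lebesgue measure. So it has at most one stationary law, and any such law has a density. Echeverr\'ia's theorem \citep[Theorem~4.9.17]{EK} states that a probability measure satisfying \eqref{eq:inv} is the marginal of a stationary solution of the martingale problem for $\cG$. So the limit point is unique, and tightness gives convergence.

If $\Sigma=s^2I$, then $U(x)=sc_{d,\alpha}|x|^{1+\alpha}/(1+\alpha)$. Integration by parts shows that the density proportional to $e^{-2U/s^2}$ satisfies \eqref{eq:inv}, which gives \eqref{eq:density}.

For general $\Sigma$ and $\alpha=1$, $U$ is a positive definite quadratic form, so $\nu$ is Gaussian. Suppose that $\alpha<1$ and $\nu$ is Gaussian. By truncation, \eqref{eq:inv} extends to $\phi(x)=e^{tx_1}$. It then says that $t\Sigma_{11}/2$ is the mean of $\partial_1U$ under $\nu$ tilted by $e^{tx_1}$. The tilted law is $\nu$ shifted by $O(t)$, so this mean is $O(t^\alpha)$ as $t\to\infty$. This is a contradiction. \qed

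\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

All probabilities refer to the stationary $z$-chain. The main step is to show that
\begin{equation}\label{eq:ball}
P(|\ms|\le w)\asymp\min(1,w/R)\quad\text{uniformly in }w\ge1.
\end{equation}
Write $V=\Sigma^{1/2}\xi$ with $\xi\sim\cN(0,I)$, and let $\omega=\xi/|\xi|$. For a unit vector $e$ depending on $y$, we have $|V\cdot\nabla L|\asymp q|\xi|\,|\omega\cdot e|$. Since $d\ge2$, we also have $P(|\omega\cdot e|\le a)\asymp\min(1,a)$ and $\E|\xi|^{-1}<\infty$.

\emph{Lower bound.} By tightness there is an $M$ such that $|y|\le MR$ with probability at least $1/2$. For such $y$ and a small constant $a$, consider the event
\[
a/2\le|\xi|\le a,\qquad\zeta\le a^2,\qquad|\omega\cdot e|\le aw/R.
\]
It has probability at least $c\min(1,w/R)$. On it, \eqref{eq:global} and \eqref{eq:local} give $|\Lambda|\le Ca^2w\le w\sigma$ if $a$ is small enough.

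\emph{Upper bound.} By \eqref{eq:global}, $|\ms|\le w$ implies $q|\omega\cdot e|\le C(\zeta/|\xi|+|\xi|+w)$. Given $y$, this has probability at most $Cw/(1+q)$. Let $\phi(y)=\sqrt{1+|y|^2}$. By \eqref{eq:local}, $1/(1+q)\le C/\phi(y)+C/\sqrt N$, so it suffices to show that $\E[1/\phi(y)]\le C/R$.

The function $\phi$ is convex and $1$-Lipschitz, and $\tr\nabla^2\phi\ge(d-1)/\phi$. Hence
\[
\E[\phi(y+V)-\phi(y)\mid y]=\frac12\int_0^1\E\big[\tr(\Sigma\nabla^2\phi(y+\sqrt tV))\mid y\big]\,dt\ge\frac c{\phi(y)}.
\]
The stationary mean of \eqref{eq:kernel} vanishes for $\min(\phi,n)$, and hence for $\phi$ by dominated convergence. Therefore $c\,\E[1/\phi(y)]\le\E[|V||D|]$. Now
\[
\E\big[|V||D|\bigm|y\big]\le C(1+q/R)/R.
\]
For $|y|\le r\sqrt N$ this follows from \eqref{eq:dom} and the Gaussian tail of $V$. For other $y$ it holds because $q\ge r\sqrt N/2\ge cR^2$. Since $\E q\le CR$ by Lemma~\ref{lem:drift}, \eqref{eq:ball} follows.

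\emph{Summation.} For $1\le n\le n_0$ put $w=\sqrt{J/n}$, so that $h^2n=\ms^2/w^2$. Average \eqref{eq:tail}, using \eqref{eq:ball} at $w,2w,3w,\dots$. With $n_1=J/R^2$, this gives $P(\tau>n)\asymp n^{-\lambda}\min(1,\sqrt{n_1/n})$. By monotonicity, the terms with $n>n_0$ at most double the sum of these probabilities. So
\[
\E\tau\asymp\sum_{1\le n\le n_1}n^{-\lambda}+\sqrt{n_1}\sum_{n_1<n\le n_0}n^{-\lambda-1/2}.
\]
In the five cases of the theorem, this has order $J^{1-\lambda}/R$, $\sqrt{n_1}\log R$, $n_1^{1-\lambda}$, $\log n_1$ and $1$. Substituting \eqref{eq:R} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:level}}\label{app:level}

We use the theorem of \citet{DE} in its Ornstein-Uhlenbeck form \citep[see][Appendix~A.3]{CH}. If $G\to\infty$ and $SG\Phi'(G)\to k\in(0,\infty)$, then $P(\sup_{[0,S]}|Z|\le G)\to e^{-k}$. Note that $G\Phi'(G)\sim2\epsilon\log(1/\epsilon)$ and $G^2\sim2\log(1/\epsilon)$ as $\epsilon\to0$.

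\emph{Early looks.} Let $n_*=\lfloor J/\log J\rfloor$. We claim that $P_0(\tau>n_*)\to\bar\pi$. By monotonicity in $\epsilon$ it suffices to treat $0<k<\infty$, where $G^2\sim2\log\log J$. Requiring $|Z|\le G$ on all of $[\log t_1,\log t_{n_*}]$ gives the lower bound, since this interval has length $(1+o(1))\log J$.

For the upper bound put $j_0=\lceil\log J\rceil$ and $\delta=j_0^{-1/3}$. By \eqref{eq:grid} and \eqref{eq:osc}, the probability that $Z$ oscillates by more than $\delta$ between some two consecutive looks in $[j_0,n_*]$ is at most $\sum_{j\ge j_0}Ce^{-cj\delta^2}\to0$. Otherwise, $\tau>n_*$ implies $|Z|\le G+\delta$ on $[\log t_{j_0},\log t_{n_*}]$. Since $G\delta\to0$, the probability of this also tends to $\bar\pi$. The claim follows.

Now let $\ms\to w\in\mathbb{R}\setminus\{0\}$. Then $h^2t_{n_*}\to0$, so the total variation distance between $P_h$ and $P_0$ on the first $n_*$ looks tends to zero. Each of the two decisions is therefore made by look $n_*=o(J)$ with probability tending to $(1-\bar\pi)/2$.

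\emph{Late looks.} These matter only if $k<\infty$, and then $G^2\ge\log\log J$ eventually. For $n_*<j<J$ put $s=\log(j/(J-j))\ge-\log\log J$. We have $z_j=\tilde Z(s)+\ms e^{s/2}$, where $\tilde Z(s)=Z(s+\log J)$. The variable $\sup_s|\tilde Z(s)|/(1+|s|)^{1/4}$ is almost surely finite, and its law does not depend on $J$. So with probability tending to $1$,
\[
|\tilde Z(s)|<G/2\ \text{ for }|s|\le\log\log J,\qquad|\tilde Z(s)|<|\ms|e^{s/2}\ \text{ for }s>\log\log J.
\]
On this event, $|z_j|>G$ implies $|\ms|e^{s/2}>\max(G/2,|\tilde Z(s)|)$. Thus a test that passes look $n_*$ decides correctly, and it has $\tau/J=1-o(1)$. Combining the early and late looks,
\begin{equation}\label{eq:mixture}
D_J(\ms/\sqrt J)\to\bar\pi\sgn(w),\qquad\E_h\tau/J\to\bar\pi.
\end{equation}

\emph{The chain.} Let $y_N\to y$. By Assumption~\ref{ass:regular}, $\ms$ converges to $(\zeta-\frac12|y+V|^2+\frac12|y|^2)/|V|$, which is almost surely nonzero. Apply \eqref{eq:mixture}, together with Lemma~\ref{lem:coupling} for the $t$-chain. We obtain $\E[\tau/J\mid y_N]\to\bar\pi$ and, for bounded continuous $\phi$,
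\[
\cT\phi(y_N)\to\cT_\infty\phi(y),\qquad\cT_\infty=\bar\pi\,\cT_{\rm MH}+(1-\bar\pi)\,\cT_{\rm coin}.
\]
Here $\cT_{\rm MH}$ is the MH kernel for $\cN(0,I)$, and $\cT_{\rm coin}$ is the random walk that accepts with probability $1/2$. So every weak limit point of stationary laws of $y$ is invariant for $\cT_\infty$. This kernel is Lebesgue-irreducible, so it has at most one invariant law.

If $k<\infty$, \eqref{eq:mixture} allows us to apply Lemma~\ref{lem:drift} with $R=1$. This gives existence, uniqueness and tightness, and hence both limits in part~1. The random walk $\cT_{\rm coin}$ has no invariant probability measure. So $\cN(0,I)$, which is invariant for $\cT_{\rm MH}$, is invariant for $\cT_\infty$ if and only if $\bar\pi=1$. If $k=\infty$, then $\cT_\infty=\cT_{\rm coin}$, and there can be no limit point. \qed

\end{document}
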